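# Gainless Trees without Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann and Pritchard showed that the value of the partition based (hypergraphic) linear program for Steiner trees equals the maximum cost of a *gainless tree*. We ask which components must be inspected to certify that a tree is nearly gainless. Inspecting those with at most $k$ terminals leaves an error of order $1/\log k$, which leads to the known $n^{2^{O(1/\varepsilon)}}$-time approximation scheme for the LP. We introduce *$k$-narrow* components, which depend on the tree and can be exponentially large, and show that they leave an error of only $1/k$. We obtain: (1) a deterministic algorithm that finds an LP solution and a gainless tree within a factor $1+\varepsilon$ of each other in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$; (2) a proof that, under the Exponential Time Hypothesis, the LP value cannot be so approximated in time $2^{o(1/\varepsilon)}\mathrm{poly}(n)$; (3) a randomized Steiner tree algorithm with expected ratio $\ln 4+\varepsilon$ and running time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$.

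## 1 Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$ on $n$ vertices, positive rational edge costs $c$, and a set $R\subseteq V$ of at least two terminals. The other vertices are Steiner nodes, and we seek a cheapest tree containing $R$. For $K\subseteq R$, let $C_K$ be the least cost of a tree containing $K$. For a partition $\pi$ of $R$, let $r(\pi)$ be its number of parts, and let $\mathtt{rc}_K^\pi$ be one less than the number of parts meeting $K$. The partition based relaxation has a variable for each $K\subseteq R$ with $|K|\ge2$:

$$\min\Big\{\sum_K C_Kx_K \;:\; x\ge0,\ \ \sum_K x_K\,\mathtt{rc}_K^\pi\ge r(\pi)-1\ \text{ for all }\pi\Big\}. \tag{$\mathscr P$}$$

We write $\mathrm{lp}$ for its optimal value.

Könemann and Pritchard [13] gave this number a combinatorial meaning. Take a spanning tree $T$ on $R$ with nonnegative weights; neither its edges nor its weights need come from $G$. Let

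$$\mathrm{drop}(K):=c(T)-mst(T/K)$$

be the amount saved by contracting $K$. Following Karpinski and Zelikovsky [12], call $T$ *gainless* if $\mathrm{drop}(K)\le C_K$ for all $K$. Then $\mathrm{lp}$ is the maximum cost of a gainless tree [13, Theorem 4.10].¹

A gainless tree is a very compact lower bound, but its definition refers to every set of terminals. Put

$$\mu(T):=\max_{|K|\ge2}\ \mathrm{drop}(K)/C_K,$$

so that $T$ is gainless exactly when $\mu(T)\le1$. Our question is this: *over which sets must one maximize in order to learn $\mu(T)$ to within $\varepsilon$?* The customary answer is *preprocessing*, which lists all sets up to a fixed size. That size has to be exponential in $1/\varepsilon$, as the instance of Borchers and Du [1] shows.

**Example 1.1.** Let $G$ be a complete binary tree of height $h$ whose leaves are the terminals. The edge above a node of height $j$ costs $2^j$. Choose $T$ so that the heaviest edge on the $T$-path between two leaves has weight $2^i-1$, where $i$ is the height of their lowest common ancestor. If the lowest common ancestor of $K$ has height $i$, then $\mathrm{drop}(K)=C_K-(2^i-1)$. Taking $K=R$ gives $\mu(T)\ge1-1/h$. But $|K|\le2^s$ implies $C_K\le(s+1)2^i$, so such sets have ratio at most $1-1/(2s+2)$.

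The large components needed here are simple in another respect: each branch is far, as measured by $T$, from the rest of the component. We show that one can always restrict attention to components with this property, and that they can be searched efficiently. In the statements below, $\mathrm{poly}$ is a fixed polynomial in the length of the input.

**Theorem 1.2.** *There is a deterministic algorithm that, given an instance and $\varepsilon\in(0,1)$, runs in time $2^{O(1/\varepsilon)}\mathrm{poly}$ and returns a feasible solution $x$ of $(\mathscr P)$, a tree $Q_K\subseteq G$ containing $K$ for each $K\in\mathrm{supp}(x)$, and a gainless tree $T$, such that*

$$\sum_K x_K\,c(Q_K)\le(1+\varepsilon)\,c(T).$$

**Theorem 1.3.** *Assuming the Exponential Time Hypothesis (ETH), no deterministic algorithm approximates $\mathrm{lp}$ within a factor $1+\varepsilon$ in time $2^{o(1/\varepsilon)}\mathrm{poly}$.*

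Earlier work is reviewed next. Section 2 introduces narrow components, and Section 3 shows how to search them. Section 4 proves the two theorems and gives an application to integral Steiner trees. Section 5 lists some open questions.

¹ In [13], $C_K$ is the cost of a cheapest *full component* on $K$, that is, a tree with leaf set $K$ whose internal nodes are Steiner nodes. This changes neither $\mathrm{lp}$ nor gainlessness. A minimal tree containing $K$ splits into full components $K_1,\dots,K_s$, and $\mathtt{rc}_K^\pi\le\sum_i\mathtt{rc}_{K_i}^\pi$ for every $\pi$.

### 1.1 Related Work

Goemans, Olver, Rothvoß and Zenklusen [8] proved that computing $\mathrm{lp}$ exactly is strongly NP-hard. They noted that nothing faster than $n^{2^{\Omega(1/\varepsilon)}}$ time was known for approximating it. Chakrabarty, Könemann and Pritchard [3] had pointed out the same bottleneck and removed it for quasibipartite graphs. We know of no later improvement for general graphs.

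The $(\ln4+\varepsilon)$-approximations of Byrka, Grandoni, Rothvoß and Sanità [2] and of Traub and Zenklusen [17] also enumerate sets of size $2^{\Theta(1/\varepsilon)}$. Recent algorithms beat the ratio $\ln 4$ [9, 14], reaching $1.288$ in [14]. They too enumerate sets whose size is exponential in the reciprocal of an accuracy parameter. Our results concern running time, and we do not improve on these ratios.

We borrow several ideas. Replacing components of bounded size by components of bounded "width" parallels the *thin* link sets that Traub and Zenklusen [16] use for tree augmentation. Our search is a Dreyfus–Wagner recursion [4] pruned with *representative families*, computed by linear algebra as in [6]. Degrees of minors form valuated matroids [5], and lengths of subtrees are known to be expressible in this way [11]. Representative families for a valuated matroid of spanning tree completions appear in [18], where the parameter is the number of Steiner points. The sets in our search have no such size bound, and the new step is to compress them one distance scale at a time. Finally, our LP algorithm combines multiplicative weights [7] with nested partitions resembling the forests of Nagamochi and Ibaraki [15].

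## 2 Narrow Components

Fix $T$, and let $d$ be the shortest path metric of $G$. For terminals $v,v'$, let $u(v,v')$ be the largest weight on the $T$-path between them, with $u(v,v)=0$. For sets, $u(A,B)$ is the minimum over $A\times B$.

For $\ell\ge0$, the edges of $T$ of weight at most $\ell$ induce a partition $\pi(\ell)$, whose parts we call the *clusters of level $\ell$*. Two terminals share such a cluster exactly when $u(v,v')\le\ell$. Let $\nu_\ell(K)$ be the number of clusters of level $\ell$ that meet $K$. Running Kruskal's algorithm on $T$ and on $T/K$ gives

$$c(T)=\int_0^\infty\big(r(\pi(\ell))-1\big)\,d\ell,\qquad \mathrm{drop}(K)=\int_0^\infty\big(\nu_\ell(K)-1\big)\,d\ell; \tag{1}$$

compare [13, Equation (28)]. So $\mathrm{drop}(K)$ depends only on the restriction of $u$ to $K$. Integrating the constraints of $(\mathscr P)$ for the partitions $\pi(\ell)$ shows that every feasible $x$ satisfies

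$$\sum_K x_K\,\mathrm{drop}(K)\ge c(T). \tag{2}$$

**Fact 2.1.** *For nonempty $A,B,K\subseteq R$:*

(a) $\mathrm{drop}(A\cup B)\le\mathrm{drop}(A)+\mathrm{drop}(B)+u(A,B)$;

(b) $\mathrm{drop}(K)\ge\ell\,(\nu_\ell(K)-1)$ *for every* $\ell$;

(c) *if $u\le d$ on all pairs of terminals, then* $\mathrm{drop}(K)\le2C_K$.

*Proof.* For $\ell\ge u(A,B)$, some cluster of level $\ell$ meets both $A$ and $B$, which gives (a). Part (b) holds because $\nu_\ell(K)$ is nonincreasing in $\ell$. For (c), add the terminals one at a time in the order of a walk around a cheapest tree, applying (a) at each step. □

It is convenient to put components in binary form. A *skeleton* is a rooted tree in which every non-leaf has two children and every node $p$ is placed at a vertex $v(p)$ of $G$. Leaves are placed at terminals, and several nodes may share a vertex. An edge $pq$ costs $d(v(p),v(q))$. We write

- $c(p)$ for the total cost of the edges below $p$;
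- $K(p)$ for the set of terminals at leaves of the subtree rooted at $p$;
- $\overline K(p)$ for the set of terminals at the other leaves.

For a skeleton $Q$, the symbols $c(Q)$ and $K(Q)$ refer to its root, and its *ratio* is $\mathrm{drop}(K(Q))/c(Q)$.

Expanding edges into shortest paths yields a tree in $G$ that contains $K(Q)$ and costs at most $c(Q)$. Conversely, every $K$ is the terminal set of a skeleton of cost $C_K$. To see this, root a cheapest tree, use edges of cost zero to move terminals to leaves and to split large degrees, and suppress nodes with one child.

**Definition 2.2.** A skeleton is *$k$-narrow* if every non-root node $p$ satisfies

$$u\big(K(p),\overline K(p)\big)>c(p)/k .$$

The leaves of a narrow skeleton lie at distinct terminals, so there are at most $n$ of them. There can be many more than $k$: in Example 1.1, a complete subtree of height $k$ is $k$-narrow.

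**Theorem 2.3 (Narrow components suffice).** *If $c(T)>0$, then some $k$-narrow skeleton of positive cost has ratio at least $\mu(T)-1/k$.*

*Proof.* Two terminals with $u(v,v')>0$ form a narrow skeleton of positive cost. Let $\mu_k$ be the largest ratio among such skeletons. A narrow skeleton of cost zero is a single leaf, and its drop is zero. We show by induction on the number of leaves that every skeleton $Q$ satisfies

$$\mathrm{drop}(K(Q))\le(\mu_k+1/k)\,c(Q).$$

This is clear if $Q$ is narrow. Otherwise choose a node $p$ that violates Definition 2.2 and has no violating descendant. The subtree rooted at $p$ is itself a narrow skeleton, so $\mathrm{drop}(K(p))\le\mu_kc(p)$. Deleting this subtree and suppressing the parent of $p$ leaves a skeleton on $\overline K(p)$ of cost at most $c(Q)-c(p)$. By Fact 2.1(a) and induction,

$$\mathrm{drop}(K(Q))\le\mu_kc(p)+(\mu_k+1/k)\big(c(Q)-c(p)\big)+c(p)/k,$$

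which is the required bound. □

## 3 Searching for Narrow Components

From now on, "power of two" means one of $1,2,4,\dots$, and $k\ge4$ is a power of two. This section proves the following.

**Theorem 3.1.** *Given $T$ with rational weights and $c(T)>0$, one can deterministically find, in time $2^{O(k)}\mathrm{poly}$, a set $K$ and a tree $Q_K\subseteq G$ containing $K$ such that*

$$\mathrm{drop}(K)/c(Q_K)\ge(1-3/k)\,\mu(T).$$

### 3.1 Normalization

Call an instance *normalized* if $u\le d$ on all pairs of terminals, the values of $u$ are integers, and the edge costs are integers between $k$ and $k^2n$.

**Lemma 3.2.** *In a normalized instance with $c(T)>0$, one can find in time $2^{O(k)}\mathrm{poly}(n)$ a skeleton whose ratio is at least that of every $k$-narrow skeleton of positive cost.*

*Proof of Theorem 3.1 from Lemma 3.2.* Scale $T$ so that the maximum of $u/d$ over pairs of distinct terminals is $1$. Then $\mu:=\mu(T)\ge1$. Let $K^*$ attain $\mu$, and let $L$ be the largest edge cost in a cheapest tree containing $K^*$. We try all $|E|$ possibilities for $L$.

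Put $\delta=L/(kn)$ and delete the edges that cost more than $L$. Round the remaining costs up, and the weights of $T$ down, to multiples of $\delta$. Measured in units of $\delta/k$, each connected piece of the graph, with $u$ restricted to its terminals, is a normalized instance. Apply Lemma 3.2 to each piece in which $u$ is not identically zero.

The rounding raises $C_{K^*}$ by at most $n\delta\le C_{K^*}/k$. By (1), it lowers $\mathrm{drop}(K^*)$ by at most the same amount. So the new ratio of $K^*$ is at least

$$\frac{\mu-1/k}{1+1/k}\ge(1-2/k)\mu.$$

By Theorem 2.3, we find a skeleton of ratio at least $(1-2/k)\mu-1/k\ge(1-3/k)\mu$. Undoing the rounding can only increase this ratio. □

### 3.2 The Dynamic Program

We build skeletons from the leaves upward and discard most of them along the way. A discarded piece needs a substitute that works equally well with the rest of the skeleton. The next definition records what narrowness tells us about that rest.

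Fix an integer $\gamma\ge k$, and let $\lambda$ be the largest power of two with $\lambda\le\gamma/k$. Thus $\gamma<2k\lambda$.

**Definition 3.3.** A nonempty set $B\subseteq R$ is a *$\gamma$-context* for $A\subseteq R$ if

(i) no cluster of level $\lambda$ meets both $A$ and $B$; and

(ii) for each power of two $\ell\ge\lambda$, at most $8k$ clusters of level $\ell$ meet $B$ and lie in a cluster of level $2\ell$ that meets $A$.

**Lemma 3.4 (Pruning).** *In a normalized instance, let $\mathscr A$ be a family of nonempty terminal sets, each with drop at most $2\gamma$. In time polynomial in $|\mathscr A|$, $n$, $\gamma$ and $2^k$, one can find $\mathscr A'\subseteq\mathscr A$ with $|\mathscr A'|\le n2^{40k}$ and the following property. For each $A\in\mathscr A$ and each $\gamma$-context $B$ for $A$, some $A'\in\mathscr A'$ satisfies:*

(a) $\mathrm{drop}(A'\cup B)\ge\mathrm{drop}(A\cup B)$;

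(b) *if the level of a cluster is a power of two and the cluster meets both $A'$ and $B$, then it meets $A$.*

Property (b) is what allows many substitutions to be made one after another. We first show how the lemma is applied, and prove it in Section 3.3.

*Proof of Lemma 3.2.* We compute a family $\mathscr F(v,\gamma,s)$ for each vertex $v$, each integer $0\le\gamma\le2k^2n^3$, and each $s=1,\dots,n$. Every member is stored with a skeleton on that terminal set which has root at $v$, cost exactly $\gamma$, and $s$ leaves.

For a terminal $v$, put $\mathscr F(v,0,1)=\{\{v\}\}$. For $s\ge2$ and $\gamma\ge k$, the *candidates* for $(v,\gamma,s)$ are all sets $A_1\cup A_2$ with

$$A_i\in\mathscr F(v_i,\gamma_i,s_i),\qquad s_1+s_2=s,\qquad \gamma_1+\gamma_2+d(v,v_1)+d(v,v_2)=\gamma.$$

By Fact 2.1(c), each candidate has drop at most $2\gamma$. Let $\mathscr F(v,\gamma,s)$ be the result of applying Lemma 3.4 to the candidates. All other families are empty. The algorithm returns the skeleton of best ratio among all candidates, and it runs in time $2^{O(k)}\mathrm{poly}(n)$.

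Let $Q$ be a $k$-narrow skeleton of positive cost. Its cost is at most $2k^2n^3$, and each of its non-leaves $p$ has $c(p)\ge k$. Let $s(p)$ be the number of leaves below $p$. We *process* the nodes of $Q$ from the bottom up. Processing $p$ replaces its subtree by a skeleton stored in $\mathscr F(v(p),c(p),s(p))$, and leaves count as processed from the start.

Call an original node *active* if it is not strictly below a processed node. The costs of active nodes never change, while $K(\cdot)$ and $\overline K(\cdot)$ will refer to the current skeleton. We ensure that the drop of the whole skeleton never decreases, and that the following holds.

> $(*)$ For every active non-root $q$, no cluster whose level is a power of two at most $c(q)/k$ meets both $K(q)$ and $\overline K(q)$.

Initially $(*)$ follows from narrowness. Take an unprocessed node $p$ whose children are processed. Then $A:=K(p)$ is a candidate for $(v(p),c(p),s(p))$. If $p$ is the root, the algorithm has seen a candidate with the cost of $Q$ and at least its drop, and we are done. Otherwise put $B:=\overline K(p)$ and $\gamma:=c(p)$.

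**Claim 3.5.** *$B$ is a $\gamma$-context for $A$.*

*Proof.* Condition (i) is part of $(*)$. For (ii), fix a power of two $\ell\ge\lambda$. Call a node $q$ *light* if $c(q)<2k\ell$. Fact 2.1(b) and (c) show that a light node has $\nu_\ell(K(q))\le4k$.

The node $p$ is light. Let $q$ be its highest light ancestor, possibly $p$ itself. If $q$ is the root, then $B\subseteq K(q)$ and we are done. Otherwise $q$ has a parent $q^+$, which is not light, and a sibling $q'$.

Consider a cluster of level $2\ell$ that meets $A$. By $(*)$ it misses $\overline K(q^+)$; this set is empty if $q^+$ is the root. If $q'$ is not light, then by $(*)$ the cluster also misses $K(q')$. So every cluster counted in (ii) meets $K(q)$, or else meets $K(q')$ with $q'$ light. There are at most $8k$ of these. □

Replace $A$ by the set $A'$ from Lemma 3.4, together with its stored skeleton. By (a), the drop does not decrease. For an active non-root $q$, one of $K(q),\overline K(q)$ is an unchanged subset of $B$, and in the other $A$ has been exchanged for $A'$. A new violation of $(*)$ would therefore be a cluster that meets $A'$ and $B$ but not $A$, and (b) excludes this. So the process continues until it reaches the root. □

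### 3.3 Proof of the Pruning Lemma

We will express $\mathrm{drop}(A'\cup B)$, up to a constant, as the degree of an inner product of two short vectors of polynomials. One vector depends only on $A'$. The following standard exchange argument then selects the representatives. We take the degree of the zero polynomial to be $-\infty$.

**Lemma 3.6.** *Given $\alpha_1,\dots,\alpha_m\in\mathbf Z[t]^D$, written out in full, one can find in polynomial time an index set $I$ with $|I|\le D$ such that, for every $\beta\in\mathbf Z[t]^D$,*

$$\max_{i\in I}\deg\langle\alpha_i,\beta\rangle=\max_{1\le i\le m}\deg\langle\alpha_i,\beta\rangle .$$

*Proof.* Let $I$ index a basis of the span over $\mathbf Q(t)$, and choose $|I|$ coordinates on which this basis has nonzero determinant. As long as exchanging one basis vector for another $\alpha_i$ raises the degree of that determinant, make the exchange. The number of exchanges is at most $D$ times the largest input degree. At the end, Cramer's rule writes each $\alpha_i$ as a combination of the basis whose coefficients are rational functions of degree at most $0$. The conclusion follows. □

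Let $2^J=4k$, and for $0\le j\le J$ put

$$\ell_j=2^j\lambda,\qquad a_j=4k/2^j.$$

Each $A\in\mathscr A$ has drop less than $4k\lambda$, so Fact 2.1(b) gives

$$\nu_{\ell_j}(A)\le a_j. \tag{3}$$

In particular $A$ lies in a single cluster of level $\ell_J$. We prune separately within each of these at most $n$ clusters. So assume that all members of $\mathscr A$ lie in the same one.

For $Z\subseteq R$ and $0\le j<J$, define the integers

$$F_-(Z)=\int_0^\lambda\nu_\ell(Z)\,d\ell,\qquad F_j(Z)=\int_{\ell_j}^{\ell_{j+1}}\nu_\ell(Z)\,d\ell .$$

#### 3.3.1 One Scale

Fix $j<J$ and put $s=a_j+8k$. List the clusters $X_1,X_2,\dots$ of level $\ell_j$ so that every cluster of higher level is a union of consecutive ones. Form a row of *positions*, numbered from $1$. It begins with $s$ blank positions and continues with $X_1,X_1',X_2,X_2',\dots$, where both $X_h$ and $X_h'$ name the cluster $X_h$.

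Give each position $i$ an integer *gap* $z_i$ as follows:

- position $X_1$ has gap $\ell_{j+1}-\ell_j$;
- position $X_h$, for $h>1$, has gap $\min\{u(X_{h-1},X_h),\ell_{j+1}\}-\ell_j$;
- blank and primed positions have gap $0$.

Let $g_i=(1,i,\dots,i^{s-1})$, and assign to position $p$ the vector

$$w_p=\sum_{i\le p}t^{z_i}g_i\in\mathbf Z[t]^s .$$

**Lemma 3.7.** *Let $p_1<\dots<p_s$ be positions, and let $Z$ be the union of the clusters they name. Then $\det(w_{p_1},\dots,w_{p_s})$ is nonzero and has degree $F_j(Z)$.*

*Proof.* Put $p_0=0$. Subtracting consecutive columns and expanding gives

$$\det(w_{p_1},\dots,w_{p_s})=\sum t^{z_{i_1}+\dots+z_{i_s}}\det(g_{i_1},\dots,g_{i_s}),$$

where each $i_q$ ranges over $(p_{q-1},p_q]$. These Vandermonde determinants are all positive, so nothing cancels. The degree is therefore $\sum_q\max\{z_i:p_{q-1}<i\le p_q\}$.

For $\ell\in[\ell_j,\ell_{j+1})$, the positions with gap greater than $\ell-\ell_j$ are exactly those at which a cluster of level $\ell$ begins. Hence $\nu_\ell(Z)$ is the number of intervals $(p_{q-1},p_q]$ containing such a position. Integrating over $\ell$ gives the same sum. □

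For $A'\in\mathscr A$, let $P_j(A')$ consist of the unprimed positions of the clusters that meet $A'$. Pad it to size $a_j$ using the first $a_j$ blanks, which is possible by (3). Let $\alpha_j(A')$ be the vector of all $a_j\times a_j$ minors of the $s\times a_j$ matrix $(w_p)_{p\in P_j(A')}$. It has $\binom{a_j+8k}{a_j}$ coordinates.

#### 3.3.2 All Scales

Define

$$\alpha(A')=t^{F_-(A')}\,\alpha_0(A')\otimes\dots\otimes\alpha_{J-1}(A').$$

Since $e(a_j+8k)/a_j\le2^{j+4}$, the number $D$ of coordinates satisfies

$$\log_2D\le\sum_{j\ge0}(j+4)\frac{4k}{2^j}=40k. \tag{4}$$

The degrees and the lengths of the coefficients are polynomial in $n,k,\gamma$. Let $\mathscr A'$ be the subfamily selected by Lemma 3.6 from the vectors $\alpha(A')$. It has the required size and is found in the required time.

Now fix $A\in\mathscr A$ and a $\gamma$-context $B$ for $A$. These are used only in the analysis. For $j<J$, let $\mathscr Y_j$ be the family of clusters of level $\ell_j$ that meet $B$ and lie in a cluster of level $\ell_{j+1}$ meeting $A$. Let $Y_j$ be its union. By Definition 3.3, $|\mathscr Y_j|\le8k$.

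Form a set $P_j^*$ by choosing one position for each $X\in\mathscr Y_j$: the primed position if $X$ meets $A$, and the unprimed position otherwise. Pad $P_j^*$ to size $8k$ using the last $8k$ blanks.

Let $\Delta_j(A')$ be the determinant whose columns are the vectors $w_p$ for $p\in P_j(A')$, followed by those for $p\in P_j^*$. If $A'$ meets a member of $\mathscr Y_j$ that misses $A$, then a column is repeated and $\Delta_j(A')=0$. Otherwise Lemma 3.7 shows that $\Delta_j(A')$ is nonzero and has degree $F_j(A'\cup Y_j)$.

By Laplace expansion, $\Delta_j(A')=\langle\alpha_j(A'),\beta_j\rangle$ for a vector $\beta_j$ that does not depend on $A'$. With $\beta=\beta_0\otimes\dots\otimes\beta_{J-1}$, we have

$$\langle\alpha(A'),\beta\rangle=t^{F_-(A')}\prod_{j<J}\Delta_j(A'). \tag{5}$$

**Claim 3.8.** *If $A'\in\mathscr A$ makes (5) nonzero, then $A'$ has property (b) of Lemma 3.4, and*

$$\mathrm{drop}(A'\cup B)=\deg\langle\alpha(A'),\beta\rangle+\kappa,$$

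*where $\kappa$ does not depend on $A'$.*

*Proof.* Property (b) holds at levels $\ell_J$ and above, since $A$ and $A'$ lie in one cluster there. Suppose it holds at level $\ell_{j+1}$, and let $X$ be a cluster of level $\ell_j$ meeting $A'$ and $B$. The cluster of level $\ell_{j+1}$ containing $X$ then meets $A$, so $X\in\mathscr Y_j$. Since $\Delta_j(A')\ne0$, the cluster $X$ meets $A$. This proves (b) down to level $\lambda$. Together with Definition 3.3(i), it shows that no cluster of level at most $\lambda$ meets both $A'$ and $B$. So (b) holds at all levels.

By (1), $\mathrm{drop}(A'\cup B)-\mathrm{drop}(B)$ is the integral over $\ell$ of the number of clusters of level $\ell$ that meet $A'$ but not $B$. We split the range of integration.

- The levels below $\lambda$ contribute $F_-(A')$.
- Let $\ell\in[\ell_j,\ell_{j+1})$. By (b) at level $\ell_{j+1}$, a cluster of level $\ell$ that meets $A'$ meets $B$ if and only if it meets $Y_j$. So these levels contribute $F_j(A'\cup Y_j)-F_j(Y_j)$.
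- The contribution of the levels from $\ell_J$ upward is the same for all members of $\mathscr A$.

Adding these and comparing with (5) proves the claim. □

The set $A$ itself makes (5) nonzero. By Lemma 3.6, some $A'\in\mathscr A'$ gives (5) at least as large a degree. Claim 3.8, applied to $A$ and to $A'$, yields (a) and (b). This completes the proof of Lemma 3.4, and hence of Theorem 3.1. □

## 4 Applications of Narrow Components

### 4.1 Maximum Gainless Trees

Theorem 3.1 tests only those dual solutions of $(\mathscr P)$ that come from trees, namely those supported on a chain of partitions. We therefore need an LP algorithm whose dual solution is a chain at all times.

Put $\eta=1/\lceil10/\varepsilon\rceil$, $N=\lceil\eta^{-2}\ln(n/\eta)\rceil$, and $\omega_j=(1-\eta)^j$. Let $k$ be the least power of two with $3/k\le\eta$.

The algorithm maintains partitions $\sigma_0=\{R\},\sigma_1,\dots,\sigma_N$, each refining its predecessor. They define a tree $T_\sigma$ for which $\pi(\ell)$ passes through $\sigma_N,\dots,\sigma_1$ in turn, stays at $\sigma_j$ for an interval of length $\omega_j$, and then becomes $\{R\}$. By (1),

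$$\Psi:=c(T_\sigma)=\sum_{j=1}^N\omega_j\big(r(\sigma_j)-1\big),\qquad\mathrm{drop}(K)=\sum_{j=1}^N\omega_j\,\mathtt{rc}_K^{\sigma_j}.$$

**Algorithm 1.**

1. Set $x=0$, and let $\sigma_1,\dots,\sigma_N$ all be the partition into singletons.
2. While $\sigma_N\ne\{R\}$, perform the following round.
   - Apply Theorem 3.1 to $T_\sigma$, obtaining $K$ and $Q_K$. Add $1/N$ to $x_K$.
   - Record the tree $T_\sigma$ with its weights multiplied by $(1-\eta)\,c(Q_K)/\mathrm{drop}(K)$.
   - Simultaneously for all $j\ge1$, obtain $\sigma_j'$ by merging, within each part of $\sigma_{j-1}$, the parts of $\sigma_j$ that meet $K$. Replace each $\sigma_j$ by $\sigma_j'$.
3. Return $x$, the cheapest $Q_K$ found for each $K$, and the most expensive recorded tree.

The multiplier in each round is at most $1/\mu(T_\sigma)$, so every recorded tree is gainless. The partition $\sigma_j'$ lies between $\sigma_j$ and $\sigma_{j-1}$, so the partitions remain a chain. Moreover,

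$$r(\sigma_j)-r(\sigma_j')=\mathtt{rc}_K^{\sigma_j}-\mathtt{rc}_K^{\sigma_{j-1}}. \tag{6}$$

Summing over $j$, the total number of parts falls by $\mathtt{rc}_K^{\sigma_N}\ge1$ in each round. So there are at most $nN$ rounds.

**Lemma 4.1.** *The returned $x$ is feasible for $(\mathscr P)$.*

*Proof.* Fix a partition $\pi$, and let $\tau_j=\pi\vee\sigma_j$ be the finest common coarsening of $\pi$ and $\sigma_j$. The sum $\sum_{j=1}^N(r(\tau_j)-1)$ starts at $N(r(\pi)-1)$ and ends at $0$. It suffices to show that a round using $K$ lowers it by at most $\mathtt{rc}_K^\pi$.

The partition $\tau_j'=\pi\vee\sigma_j'$ arises from $\tau_j$ by merging parts that meet $K$, and it refines $\tau_{j-1}$. Hence

$$r(\tau_j)-r(\tau_j')=\mathtt{rc}_K^{\tau_j}-\mathtt{rc}_K^{\tau_j'}\le\mathtt{rc}_K^{\tau_j}-\mathtt{rc}_K^{\tau_{j-1}}.$$

The sum of the right-hand sides telescopes to $\mathtt{rc}_K^{\tau_N}\le\mathtt{rc}_K^\pi$. □

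*Proof of Theorem 1.2.* Only the cost remains to be checked. Let $\Lambda$ be the cost of the returned gainless tree. By its choice, in every round

$$\mathrm{drop}(K)\ge(1-\eta)\,c(Q_K)\,\Psi/\Lambda. \tag{7}$$

By (6), the round lowers $\Psi$ by

$$\sum_{j<N}(\omega_j-\omega_{j+1})\,\mathtt{rc}_K^{\sigma_j}+\omega_N\,\mathtt{rc}_K^{\sigma_N}\ \ge\ \eta\,\mathrm{drop}(K).$$

So $\Psi$ is multiplied by at most $\exp(-\eta(1-\eta)c(Q_K)/\Lambda)$. Initially $\Psi\le n/\eta$, and at the start of the last round $\Psi\ge\omega_N$. The trees of all earlier rounds therefore have total cost at most

$$\frac{\Lambda}{\eta(1-\eta)}\Big(\ln\frac n\eta+N\ln\frac1{1-\eta}\Big)\le\frac{N\Lambda}{1-\eta}\Big(\eta+\frac1{1-\eta}\Big).$$

In the last round, (7) and $\mathrm{drop}(K)\le\Psi$ give $c(Q_K)\le\Lambda/(1-\eta)$. Dividing by $N$, and using $1/N\le\eta\le1/10$, we get

$$\sum_Kx_K\,c(Q_K)\le\frac{\Lambda}{1-\eta}\Big(2\eta+\frac1{1-\eta}\Big)\le(1+5\eta)\Lambda\le(1+\varepsilon)\Lambda. \qquad\square$$

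### 4.2 Integral Steiner Trees

The iterative rounding of Byrka et al. [2] does not need its components to be small, so Theorem 1.2 speeds it up directly. For completeness we include the argument, using the potential function of [8, 17]. Let $H_q$ be the $q$th harmonic number, with $H_0=0$.

**Fact 4.2 ([2]; see also [17, Section 3]).** *For every tree $S$ containing $R$ there is a spanning tree $W$ on $R$ with the following property. If $W_f$ is the set of edges of $W$ whose ends are separated in $S$ by the edge $f$, then $\sum_{f\in S}c_fH_{|W_f|}\le\ln4\cdot c(S)$.*

**Corollary 4.3.** *A randomized algorithm finds a Steiner tree of expected cost at most $(\ln4+\varepsilon)$ times the optimum in time $2^{O(1/\varepsilon)}\mathrm{poly}$.*

*Proof.* While more than one terminal remains, compute $x$ by Theorem 1.2 and put $X=\sum_Kx_K$. Choose $K$ with probability $x_K/X$, buy $Q_K$, and identify the terminals of $K$. There are fewer than $n$ steps.

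For the analysis, apply Fact 4.2 to an optimal tree $S$. We maintain a subset $W'\subseteq W$ that is a spanning tree on the current terminals, starting with $W'=W$. Give $e\in W'$ the weight

$$w(e)=\sum_{f:\,e\in W_f}\frac{c_f}{|W_f\cap W'|}.$$

The edges $f$ with $W_f\cap W'\ne\emptyset$ connect the current terminals and have total cost $w(W')$. So $w(W')$ is at least the current LP value, and the expected cost of the step is at most $(1+\varepsilon)w(W')/X$.

After the step, replace $W'$ by a minimum spanning tree of $W'/K$. By (2), applied to the weighted tree $W'$, the discarded edges have expected weight at least $w(W')/X$. Since $H_q-H_{q-i}\ge i/q$, the potential $\sum_fc_fH_{|W_f\cap W'|}$ falls by at least the discarded weight. Summing over the steps, the expected total cost is at most $(1+\varepsilon)\ln4\cdot c(S)$. Now rescale $\varepsilon$. □

### 4.3 A Matching Lower Bound

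By the sparsification lemma [10], ETH implies that for some $\theta>0$, 3-SAT cannot be decided in time $O(2^{\theta M})$, where $M$ counts variables and clauses. We encode a formula so that the satisfiable and unsatisfiable cases have LP values differing by a factor $1+\Omega(1/M)$.

*Proof of Theorem 1.3.* Given a formula, we first build a *gadget*, a graph with coloured vertices. It has a row of junction vertices, each with its own colour. One consecutive pair of junctions is assigned to each variable and one to each clause. There is also one colour for each occurrence of a literal.

- The junctions of a variable are joined by two internally disjoint paths, one for each truth value. The interior vertices of a path carry the colours of the occurrences that this value makes false.
- The junctions of a clause are joined by one two-edge path for each occurrence in the clause. The middle vertex carries the colour of that occurrence.

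Let $M$ now denote the number of colours used so far, which is linear in the number of variables and clauses. Append to the last junction a path on $M$ vertices with new colours. The gadget has $2M$ colours, and every path between its two ends has at least $M$ vertices. Such a path can avoid repeating a colour if and only if the formula is satisfiable.

Take six copies of the gadget with disjoint colour sets, and join them end to end by single edges. Their vertices are the Steiner nodes, and there is one terminal for each colour. Put $L=4M$, and assign costs as follows:

- the edges constructed so far cost $L-1$;
- each Steiner node is joined to the terminal of its colour at cost $L$;
- every two terminals are joined at cost $2L$.

Let $T$ be a spanning tree on $R$ with all weights $2L$. Then $c(T)<96M^2$ and $\mathrm{drop}(K)=2L(|K|-1)$.

For an edge between two terminals, drop equals cost. A full component with $s\ge1$ Steiner nodes and $j$ terminals costs $(s-1)(L-1)+jL$. Its drop minus its cost is therefore

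$$j-1-L-(s-j)(L-1). \tag{8}$$

Suppose the formula is satisfiable. Then a path through all six copies gives a component with $s=j\ge6M$, for which (8) is at least $M$. Attaching the other terminals by direct edges gives a Steiner tree of cost at most $c(T)-M$. So $\mathrm{lp}\le c(T)-M$.

Suppose the formula is unsatisfiable, and consider a full component that meets $q$ copies. Then $j\le2Mq$, so (8) is negative if $q\le2$. If $q>2$, the component crosses $q-2$ copies from end to end and repeats a colour in each. Thus $s-j\ge q-2$, and (8) is at most

$$2M(q-2)-1-(q-2)(4M-1)<0.$$

So $T$ is gainless, and $\mathrm{lp}\ge c(T)$.

An approximation with $\varepsilon=1/(96M)$ distinguishes the two cases. A running time of $2^{o(1/\varepsilon)}\mathrm{poly}$ would then decide 3-SAT in time $2^{o(M)}$. □

**Corollary 4.4.** *The value $\mathrm{lp}$ can be approximated within $1+O(1/\log n)$ in polynomial time. Under ETH, no deterministic polynomial-time algorithm achieves $1+o(1/\log n)$.*

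*Proof.* For the first statement, take $\varepsilon=\Theta(1/\log n)$ in Theorem 1.2. For the second, fix any $\theta'>0$ and pad the instance above with pendant Steiner nodes until $n=\lceil2^{\theta'M}\rceil$. This does not change $\mathrm{lp}$. For large $M$, an error of $o(1/\log n)$ is below $1/(96M)$. So 3-SAT would be decidable in time $2^{O(\theta'M)}$ for every $\theta'>0$. □

## 5 Future Work

We have determined the dependence on $\varepsilon$ up to the constant in the exponent, assuming ETH. The constant obtained from (4) is large, and we have made no attempt to reduce it.

Our lower bound applies to the value of the LP. It does not show that a Steiner tree of ratio $\ln4+\varepsilon$ requires time exponential in $1/\varepsilon$. It would be interesting to know whether narrow components can replace the enumeration in the algorithms with better ratios [9, 14].

Finally, narrowness is defined relative to a tree, and the tree changes as Algorithm 1 runs. We do not know whether a single explicit LP of size $2^{O(k)}\mathrm{poly}(n)$, with constraints independent of the costs, approximates $(\mathscr P)$ within $1+O(1/k)$.
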